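# Sharp and rate-optimal sensitivity analysis for causal inference with partially specified confounding ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratios of observed to counterfactual outcome means are a convenient measure of unmeasured confounding. Lu and Ding (2023) obtained an efficient and doubly robust estimator for a single treatment when these ratios are known functions. We require only a range for each ratio, and we allow any fixed number of treatment periods and any covariate distribution. The sharp bounds on the causal effect are then nested, non-smooth functionals. We derive their efficient influence functions and their minimax rates up to logarithmic factors. In each period, let $\alpha$ and $\beta$ be the Hölder smoothness of the propensity score and the outcome regression, $d$ the dimension of the history, and $\kappa$ a margin exponent. Efficient estimation is possible if $\alpha+\beta>d/2$ and $\kappa\beta>d$ in every period. Root-$n$ estimation is impossible if either inequality is reversed in some period. For a single treatment, when non-smoothness is the main obstacle, the exact minimax rate is $\{n(\log n)^{1+d/\beta}\}^{-\beta(1+\kappa)/\{(2+\kappa)\beta+d\}}$, whether or not the propensity score is known.

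## 1. Introduction

Conclusions from an observational study rest on assumptions about confounding that the data cannot check. A sensitivity analysis replaces these assumptions by weaker ones and reports every effect that remains compatible with the data. Such a report is most useful when its bounds are sharp and are estimated as accurately as the sample allows.

Robins (1999) and Brumback et al. (2004) measured confounding by comparing mean potential outcomes across treatment groups. Lu and Ding (2023) developed the estimation theory on the ratio scale. Their main results give the efficient influence function and a doubly robust estimator for specified ratios, and they left time-varying treatments open. Tan (2023) derived longitudinal bounds under a different model, which restricts density ratios. For non-smooth causal targets, Luedtke and van der Laan (2016) and Levis et al. (2023) gave sufficient conditions for root-$n$ inference based on a margin condition.

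An analyst can seldom specify the ratios as functions of the covariates. We therefore extend the main results of Lu and Ding (2023) to ratios that are known only to lie in intervals, over several periods. Specified ratios are the case of degenerate intervals. After identifying the sharp bounds, we prove three main results.

* Theorem 3 gives an efficient estimator under weaker smoothness than first-order theory needs when the covariate distribution is unrestricted.
* Theorem 4 shows that its two thresholds cannot be lowered, and that its rate below the thresholds is minimax up to logarithms.
* Theorem 5 finds the exact rate, including the logarithm, in the non-smooth regime for a single treatment.

### 1.1. A running example

Consider smoking and homocysteine, as in Lu and Ding (2023), with hypothetical numbers. Let the propensity score be $1/2$, and let the ratio for the treated potential outcome lie in $[0.75,1.25]$.

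Suppose first that the outcome indicates an elevated level, with conditional mean $0.9$ among smokers. Substituting the extreme ratio bounds $E\{Y(1)\}$ by $1.05$. The sharp bound is $0.95$, because a counterfactual probability cannot exceed one.

Suppose next that the outcome is a change in level, with conditional mean $1$ or $-1$ in two equally likely strata. Every constant ratio gives $E\{Y(1)\}=0$, but the sharp upper bound is $2/15$. In both cases the worst counterfactual mean is a kinked function of the observed mean.

### 1.2. Organization of the paper

Section 2 reviews the theory for specified ratios. Section 3 treats identification and estimation of the sharp bounds, and Section 4 treats optimality. Section 5 states what remains open. The supplementary material contains the construction of the estimator and all proofs.

## 2. Review of sensitivity analysis with specified ratios

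For a binary treatment $Z$, write $e(X)=\mathrm{pr}(Z=1\mid X)$ and $\mu_1(X)=E(Y\mid Z=1,X)$. Suppose that $\mu_1(X)=\varepsilon_1(X)E\{Y(1)\mid Z=0,X\}$ for a known function $\varepsilon_1$. Theorems 3 and 4 of Lu and Ding (2023) show that

$$
ZY+(1-Z)\frac{\mu_1(X)}{\varepsilon_1(X)}+Z\frac{1-e(X)}{e(X)\varepsilon_1(X)}\{Y-\mu_1(X)\}
$$

is the uncentered efficient influence function for $E\{Y(1)\}$, and that it yields a doubly robust estimator. Their Proposition 1 bounds the effect for non-negative outcomes by substituting extreme ratios.

For functionals of this kind, Robins et al. (2009) showed that root-$n$ estimation needs $\alpha+\beta\ge d/2$. Liu et al. (2017), Newey and Robins (2018) and McClean et al. (2024) developed estimators that work down to this threshold under conditions on the covariate distribution.

A kink adds a term to the remainder of a first-order estimator. Under a margin condition with exponent $\kappa$, this term is at most of order $\|\hat\mu_1-\mu_1\|_2^{2(1+\kappa)/(2+\kappa)}$ (Audibert and Tsybakov, 2007; Luedtke and van der Laan, 2016). With minimax $L_2$ rates for the nuisance functions, first-order theory therefore gives efficiency when

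$$
\alpha\beta>d^2/4\quad\text{and}\quad \kappa\beta>d(1+\kappa/2). \tag{1}
$$

We will weaken both conditions.

## 3. Sensitivity analysis with partially specified ratios

### 3.1. Parametrization of unmeasured confounding

We observe $n$ independent copies of $O=(X_1,Z_1,\ldots,X_T,Z_T,Y)$, with $|Y|\le1$. The history $H_t=(X_1,\ldots,X_t)$ lies in $[0,1]^{d_t}$, where $d_t\ge1$. Fix a treatment sequence $z$, and define

$$
A_t=1(Z_t=z_t),\qquad I_t=A_1\cdots A_t,\qquad I_0=1 .
$$

The potential outcome $Y(z)$ is integrable and equals $Y$ when $I_T=1$. Let $e_t(h)=\mathrm{pr}(A_t=1\mid H_t=h,I_{t-1}=1)$, and assume $e_t\ge\eta>0$. Write $o_t=(1-e_t)/e_t$.

**Definition 1.** Let $\mathcal Y$ be a closed interval with upper end $y_U\le\infty$. Let $\varepsilon_{tL}\le\varepsilon_{tU}$ be known measurable functions of $H_t$, bounded away from zero and infinity. Unless $\mathcal Y=\mathbb R$, require $\varepsilon_{tL}\le1\le\varepsilon_{tU}$. The sensitivity model states that $Y(z)\in\mathcal Y$ and that, wherever $e_t<1$,

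$$
E\{Y(z)\mid H_t,I_t=1\}=\varepsilon_t(H_t)\,E\{Y(z)\mid H_t,I_{t-1}=1,A_t=0\}
$$

for some unknown $\varepsilon_t\in[\varepsilon_{tL},\varepsilon_{tU}]$.

### 3.2. Identification under sensitivity analysis

If the units that follow $z$ at time $t$ have mean $m\in\mathcal Y$, the largest admissible mean for those that deviate is

$$
g_t(h,m)=\min\left[y_U,\ \max\{m/\varepsilon_{tL}(h),\,m/\varepsilon_{tU}(h)\}\right].
$$

We usually suppress the argument $h$. Starting from $m_T=E(Y\mid H_T,I_T=1)$, define

$$
m_{t-1}=E\{A_tm_t+(1-A_t)g_t(m_t)\mid H_{t-1},I_{t-1}=1\},\qquad \psi=m_0, \tag{2}
$$

where $H_0$ is empty.

**Theorem 1** (sharp bounds). Under Definition 1, the identified set for $E\{Y(z)\}$ is a closed interval with upper end $\psi$. Its lower end follows by applying the same construction to $-Y$. The identified set for a contrast of two distinct sequences is the difference of their two intervals.

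It therefore suffices to study $\psi$. For $m\in\mathcal Y$ we can write

$$
g_t(m)=g_t^0+g_t^1m+\sum_jc_{tj}|m-\chi_{tj}| .
$$

The sum runs over the kinks $\chi_{tj}$ in the interior of $\mathcal Y$, of which there are at most two. All coefficients and kinks are known bounded functions of $h$. For a binary outcome with $\varepsilon_{tL}<1$, the only kink is $\varepsilon_{tL}$. For specified ratios and $\mathcal Y=\mathbb R$, there is none.

Put $u_{tj}=m_t-\chi_{tj}$. A *selector* $S_{tj}(h)$ is a guess of $\operatorname{sign}u_{tj}(h)$. Replacing $|m-\chi_{tj}|$ by $S_{tj}(m-\chi_{tj})$ turns $g_t$ into an affine function $g_t^S$. Denote its slope by $\gamma_t$ and its error by

$$
\Delta_t=g_t^S(m_t)-g_t(m_t)=\sum_jc_{tj}(S_{tj}-\operatorname{sign}u_{tj})u_{tj}.
$$

For bounded selectors and working functions $m_t^\dagger,o_t^\dagger$, define pseudo-outcomes by $R_{T+1}=Y$ and

$$
R_t=A_tR_{t+1}+(1-A_t)g_t^S(m_t^\dagger)+A_t\gamma_to_t^\dagger(R_{t+1}-m_t^\dagger). \tag{3}
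$$

Let $R_t^*$ be the version with the true $m_t$, $o_t$ and signs.

**Theorem 2** (bias and efficient influence function). We have

$$
E(R_1)-\psi=\sum_{t=1}^TE\left[\Big\{\prod_{s<t}A_s(1+\gamma_so_s^\dagger)\Big\}\Big\{\gamma_te_t(o_t-o_t^\dagger)(m_t^\dagger-m_t)+(1-e_t)\Delta_t\Big\}\right].
$$

If $\mathrm{pr}(I_{t-1}=1,A_t=0,u_{tj}=0)=0$ for all $t$ and $j$, the nonparametric efficient influence function for $\psi$ is $\phi=R_1^*-\psi$.

With specified ratios, $\Delta_t=0$, so the bias vanishes if one of the two working functions is correct in each period. This gives the longitudinal extension that Lu and Ding (2023) asked for. That case follows the pattern of Bang and Robins (2005) and Luedtke et al. (2017), and it fits the recursive framework of Chernozhukov et al. (2022). Our main concern is the term $\Delta_t$, which a correct propensity score does not remove.

### 3.3. Estimation under sensitivity analysis

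Let $\mathcal H^s(M)$ contain the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $M$, and whose derivatives of that order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$.

**Assumption 1** (smoothness and margin). For each $t$, there are versions $e_t\in\mathcal H^{\alpha_t}(M)$ and $m_t\in\mathcal H^{\beta_t}(M)$ on $[0,1]^{d_t}$, with $\alpha_t,\beta_t>0$. For some $0\le\kappa_t<\infty$,

$$
\mathrm{pr}\left(I_{t-1}=1,\ A_t=0,\ \min_j|u_{tj}|\le y\right)\le My^{\kappa_t}\qquad(y>0).
$$

Let $\mathcal P$ be the resulting model, with all constants fixed and $M\ge1$. The choice $\kappa_t=0$ imposes no margin condition. The covariates need not have a density. Define

$$
\theta_t=\frac{\alpha_t+\beta_t}{d_t},\qquad
\rho_t=\frac{\beta_t(1+\kappa_t)}{(2+\kappa_t)\beta_t+d_t},\qquad
r=\min_t\min(\theta_t,\rho_t),
$$

with $\rho_t=1$ if $g_t$ has no kink.

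Our estimator $\hat\psi$ averages an estimate $\hat R_1$ of (3). Following Newey and Robins (2018), we undersmooth the nuisance functions and fit them on separate folds. We learn the selectors backward in time from local averages of later pseudo-outcomes. Section S1 gives the details.

**Theorem 3** (efficiency and rate).

(a) Suppose $r>1/2$. Equivalently, $\alpha_t+\beta_t>d_t/2$ in every period and $\kappa_t\beta_t>d_t$ in every period with a kink. Then

$$
\sup_{P\in\mathcal P}E\left|\hat\psi-\psi-n^{-1}\sum_{i=1}^n\phi(O_i)\right|=o(n^{-1/2}),
$$

and the sample variance of the evaluated $\hat R_1$ is consistent for $\operatorname{var}(\phi)$.

(b) If $r\le1/2$, then $\sup_{P\in\mathcal P}E|\hat\psi-\psi|\le C(\log n)^Cn^{-r}$.

Part (a) justifies Wald intervals for the sharp bounds whenever $\operatorname{var}(\phi)>0$. Each of its conditions is strictly weaker than its counterpart in (1). No condition links different periods, although the kinks are nested.

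## 4. Optimality of the estimators

Let $\mathcal R_n=\inf_{\tilde\psi}\sup_{P\in\mathcal P}E|\tilde\psi-\psi|$, where the infimum is over all estimators. The lower bounds need the kinks to be present and each period to add a covariate.

**Assumption 2** (non-degeneracy). We have $d_1<\cdots<d_T$. Each $g_t$ is free of $h$ and has a kink strictly between two values $y_-<y_+$ of $\mathcal Y\cap[-1,1]$. Also $\eta\le1/3$, and $M$ is sufficiently large.

Binary outcomes with constant $\varepsilon_{tL}<1$ satisfy the condition on $g_t$.

**Theorem 4** (lower bound). Under Assumption 2, $\mathcal R_n\ge c\{n^{-1/2}+(\log n)^{-C}n^{-r}\}$ for large $n$. In particular, no estimator is uniformly root-$n$ consistent if $\alpha_t+\beta_t<d_t/2$ or $\kappa_t\beta_t<d_t$ for some $t$.

For a single treatment, we can also determine the logarithmic factor due to the kink. We drop the index $t$.

**Theorem 5** (exact minimax rate). Let $T=1$ and $\rho<\min(\theta,1/2)$. Under Assumption 2,

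$$
\mathcal R_n\asymp\left\{n(\log n)^{1+d/\beta}\right\}^{-\rho}.
$$

The upper bound does not need Assumption 2. The lower bound holds even if the covariate distribution is known and $e\equiv1/2$.

Without a margin condition, the requirement $\rho<\min(\theta,1/2)$ always holds, and the rate is

$$
n^{-\beta/(2\beta+d)}(\log n)^{-(\beta+d)/(2\beta+d)}.
$$

With specified ratios, a known propensity score gives root-$n$ estimation for any outcome regression. Theorem 5 shows that this protection is lost for the sharp bound.

The exponent $\rho$ appears in Audibert and Tsybakov (2007) for the excess risk of a classifier. A lower bound for learning signs does not imply one for estimating the scalar $\psi$. Indeed, Theorem 5 shows that the scalar is easier by a power of $\log n$.

The closest estimation problem is that of the $L_1$ norm in Gaussian white noise. Lepski et al. (1999) found its rate over Hölder balls up to a logarithmic factor. Han et al. (2020) proved that $(n\log n)^{-\beta/(2\beta+1)}$ is exact over Nikolskii–Besov balls with finite integrability index. We borrow approximation by unbiasedly estimable functions, and moment matching, from these papers and from Cai and Low (2011). Our faster rate comes from an additional step. A Hölder function has uniformly small increments at fine scales, so we use a lower polynomial degree at each finer scale. We do not know of an earlier exact rate for such a functional over Hölder balls.

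## 5. Discussion

Our results leave a logarithmic gap when $r\le1/2$ and Theorem 5 does not apply. In particular, they do not decide root-$n$ estimability at $r=1/2$. The lower bounds use irregular covariate distributions, and faster rates can hold if the covariate density is bounded below. Finally, the estimators use the model constants and combinatorial searches. They establish what is statistically attainable, and we make no claim about their computational cost or small-sample performance.

---

# Supplementary Material

Section S1 constructs the estimator of Theorem 3, and Section S2 contains the proofs. Throughout, $\ell=\lceil\log n\rceil$, $n$ is large, and all choices are made by fixed measurable rules.

## S1. Construction of the estimator

### S1.1. Covering sets

Fix a period $t$. Let $\varphi(h)$ list the $D$ monomials of degree at most $\max(\alpha_t,\beta_t)$. A set of at most $D$ units *covers* $h$ if

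$$
\varphi(h)=\sum_i\lambda_i\varphi(H_{ti})\quad\text{with all }|\lambda_i|\le1 .
$$

Suppose that $h$ and these units lie in a cube of side $y$. For $s\in\{\alpha_t,\beta_t\}$ and $f\in\mathcal H^s(M)$, Taylor's theorem gives

$$
\Big|\sum_i\lambda_if(H_{ti})-f(h)\Big|\le Cy^s. \tag{S1}
$$

Every finite set of units has a subset that covers all its members, which we call its *basis*. To find one, choose from the vectors $\varphi(H_{ti})$ a basis of their span with maximal volume, and apply Cramer's rule. This is the barycentric spanner of Awerbuch and Kleinberg (2008). The empty set covers no point.

### S1.2. Smoothers and pseudo-outcomes

Give each unit an independent uniform variable $U$, and put $V_t=(H_t,U)$. Build a tree of subsets of $[0,1]^{d_t+1}$ as follows. The roots are the products of $[0,1]$ with the dyadic cubes of side in $(1/(2\ell),1/\ell]$. Split the cubes dyadically until their side is at most $1/n$. Then halve the $U$-interval until its length is at most $1/n$.

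Given a fold and a rule for which units are eligible, divide the fold into $k=\ell^{C_0}$ groups of equal size, where $C_0\ge2$ is a large integer. For each group and each $v=(h,U)$, select the deepest node containing $v$ in which the basis of the group's eligible units covers $h$. Give those basis units the weights $W_i(v)=\lambda_i/k$. All other units, including those of a group with no such node, get weight zero. The smoother is $\mathcal Sf(v)=\sum_iW_i(v)f(O_i)$, and

$$
\sum_i|W_i(v)|\le D,\qquad |W_i(v)|\le1/k. \tag{S2}
$$

Period $t$ uses two training folds. The *outcome fold* gives a smoother $\mathcal S_t$, with eligibility $I_t=1$. The *odds fold* is divided into $\ell^2$ equal parts. On part $l$, smooth $1-A_t$ with eligibility $I_{t-1}=1$, and truncate the result to $[-1,1]$ to obtain $\hat q_l$. Set

$$
\hat o_t=\sum_{j=1}^{\ell^2}\hat q_1\cdots\hat q_j .
$$

Given the selectors, define $\hat R_t$ by (3), with $o_t^\dagger=\hat o_t$ and $m_t^\dagger=\mathcal S_t\hat R_{t+1}$.

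### S1.3. Selectors and the final estimator

For a period with a kink, put

$$
\delta_t=\left(n\ell^{1+d_t/\beta_t}\right)^{-\beta_t/\{(2+\kappa_t)\beta_t+d_t\}} .
$$

Proceed from $t=T$ down to $t=1$. Build $\hat R_{t+1}$ from the later selectors and $2(T-t)$ fresh training folds. Partition $[0,1]^{d_t}$ into equal cubes with side of order $\delta_t^{1/\beta_t}$.

In one further fresh fold, consider the units with $I_t=1$ in the cube of $h$. Let $K(h)$ be the largest number of disjoint sets of these units that each cover $h$. Give the members of these sets the weights $\omega_i(h)=\lambda_i/K(h)$, and define

$$
\tilde m_t(h)=\sum_i\omega_i(h)\hat R_{t+1}(O_i),\qquad S_{tj}=\operatorname{sign}(\tilde m_t-\chi_{tj}), \tag{S3}
$$

with $\tilde m_t(h)=0$ if $K(h)=0$.

Finally, build $\hat R_1$ from $2T$ fresh training folds and average it over an evaluation fold. This uses $(T+1)^2$ folds of equal size. Rotate their roles cyclically and average the results to obtain $\hat\psi$. The $O(1)$ units left outside the folds do not affect any bound.

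## S2. Proofs

Constants are uniform over $\mathcal P$. The symbol $\Lambda$ denotes a factor $C\ell^C$ that may change from line to line, with an exponent that does not depend on $C_0$.

An event is *overwhelming* if its complement has probability $O(n^{-C})$ for every $C$. We use such events only for variables bounded by a power of $n$, and we omit the negligible contribution of their complements to expectations.

Let $Q_t(B)=\mathrm{pr}(V_t\in B,I_{t-1}=1)$ and $dQ_t^0=(1-e_t)dQ_t$. We use the same symbols for their marginals in $h$. Under either eligibility rule, $\mathrm{pr}(V_t\in B,\text{eligible})\ge\eta Q_t(B)$.

### S2.1. Proof of Theorem 1

Let $\mu_t=E\{Y(z)\mid H_t,I_t=1\}$, so that $\mu_T=m_T$. The conditional mean among units that first deviate at $t$ is at most $g_t(\mu_t)$. Since $g_t$ is nondecreasing, backward induction in (2) gives $\mu_t\le m_t$. Hence $E\{Y(z)\}\le\psi$.

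To attain $\psi$, set $Y(z)=g_t(m_t)$ for the units that first deviate at $t$. For a binary outcome, use a Bernoulli variable with this mean. This leaves the observed law unchanged and gives $\mu_t=m_t$. It satisfies Definition 1, because $g_t(m)$ lies in $\mathcal Y$ and between $m/\varepsilon_{tL}$ and $m/\varepsilon_{tU}$.

The lower end is attained in the same way by the smallest admissible mean $g_t^-$. The maps $xg_t+(1-x)g_t^-$ with $x\in[0,1]$ are also admissible, and the resulting value of $E\{Y(z)\}$ is continuous in $x$. Thus every intermediate value is attained. The constructions for two sequences concern different potential outcomes, so they can be combined. ∎

### S2.2. Proof of Theorem 2

Let $B_t=E(R_{t+1}\mid H_t,I_t=1)-m_t$, so that $B_T=0$. From (3) and $e_to_t=1-e_t$,

$$
\begin{aligned}
E(R_t\mid H_t,I_{t-1}=1)={}&e_tm_t+(1-e_t)g_t(m_t)+(1-e_t)\Delta_t\\
&+\gamma_te_t(o_t-o_t^\dagger)(m_t^\dagger-m_t)+e_t(1+\gamma_to_t^\dagger)B_t .
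\end{aligned}
$$

Iterating this identity gives the bias formula.

Next take a submodel $dP_x=(1+xs)dP$ with a bounded score $s$, and let a dot denote the derivative at $x=0$. We show by backward induction that the difference quotients of $m_t$ are bounded and that

$$
\dot m_t=E\{(R^*_{t+1}-m_t)s\mid H_t,I_t=1\}.
$$

This is immediate for $t=T$. Put $G_t=A_tm_t+(1-A_t)g_t(m_t)$. The map $g_t$ is Lipschitz, and it is differentiable at $m_t$ for $Q_t^0$-almost every history. Its derivative is the slope $\gamma_t$ under the true signs. Dominated convergence gives

$$
\dot m_{t-1}=E\left[(G_t-m_{t-1})s+\{e_t+(1-e_t)\gamma_t\}\dot m_t\mid H_{t-1},I_{t-1}=1\right].
$$

Now $R_t^*=G_t+A_t(1+\gamma_to_t)(R^*_{t+1}-m_t)$ and $e_t(1+\gamma_to_t)=e_t+(1-e_t)\gamma_t$, which completes the induction. At $t=0$ we obtain $\dot\psi=E(\phi s)$. Bounded scores are dense in the nonparametric tangent space. ∎

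### S2.3. Auxiliary lemmas

The first lemma is a sample compression bound in the sense of Littlestone and Warmuth (1986).

**Lemma S1.** Take $N\le n$ independent units and a fixed set $B$. With overwhelming probability, the points of $B$ not covered by the basis of the eligible units in $B$ have $Q_t$-mass at most $2\ell^2/(\eta N)$.

*Proof.* We may assume $N\ge2D$. Fix a set of at most $D$ indices, and condition on those units. Suppose that the part of $B$ they do not cover has larger mass than stated. The probability that no other eligible unit falls there is at most $(1-2\ell^2/N)^{N-D}\le e^{-\ell^2}$. The basis is one of at most $(N+1)^D$ index sets, and it covers every eligible unit in $B$. A union bound finishes the proof. ∎

**Lemma S2.** Compute $K(h)$ from $N\le n$ units, in a fixed cube $\mathsf C$. For every $y\ge1$,

$$
E\,Q_t\{h\in\mathsf C:K(h)<y\}\le Cy/N .
$$

With overwhelming probability, $Q_t\{h\in\mathsf C:K(h)<y\}\le C\ell^2y/N$ for all $y\ge1$.

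*Proof.* It suffices to treat integers $y\le N/2$. Add an independent unit, and remove $y$ successive bases from the eligible units in $\mathsf C$. Every unit that remains is covered by $y$ disjoint sets of other units. Hence at most $Dy$ of the $N+1$ units are eligible, lie in $\mathsf C$, and have a leave-one-out value of $K$ below $y$. Exchangeability bounds the expectation by $Dy/\{\eta(N+1)\}$.

For the second claim, form $2y$ disjoint groups of size $\lfloor N/(2y)\rfloor$, and apply Lemma S1 to each. If $K(h)<y$, more than half of the group bases fail to cover $h$. The mass of such points is at most twice the average uncovered mass. Take a union bound over $y$. ∎

For the next two lemmas, fix selectors with values in $[-1,1]$. Define $R^\circ_{T+1}=Y$ and

$$
R_t^\circ=A_tR^\circ_{t+1}+(1-A_t)g_t(m_t)+A_t\gamma_to_t(R^\circ_{t+1}-m_t).
$$

These variables are bounded, and $E(R^\circ_{t+1}\mid V_t,I_t=1)=m_t$ whatever the selectors are. In particular, $E(R_1^\circ)=\psi$. Put

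$$
\hat a_t=e_t(o_t-\hat o_t),\qquad \hat b_t=\mathcal S_tR^\circ_{t+1}-m_t .
$$

The *design* consists of $V_t$ and the eligibility indicator for all units in the two training folds of period $t$. Given the design, the responses of these units are independent. Let $a_t$ and $b_t$ be the conditional means of $\hat a_t$ and $\hat b_t$ given the design.

**Lemma S3.**

(a) For an independent sample of at most $n$ units $i'$, with overwhelming probability every training unit $i$ satisfies $\sum_{i'}I_{t-1,i'}|W_i(V_{ti'})|\le\Lambda$.

(b) We have $|\hat a_t|+|\hat b_t|\le\Lambda$. Changing the response of training unit $i$ changes either function at $v$ by at most $\Lambda|W_i(v)|$.

(c) We have $E\int(\hat a_t^2+\hat b_t^2)dQ_t\le\Lambda/k$ and $E\int|a_tb_t|dQ_t\le\Lambda k^2n^{-\min(\theta_t,1)}$.

*Proof.* The tree has polynomially many nodes. By Lemma S1, with overwhelming probability the uncovered mass is at most $\Lambda k/n$ in every node and for every group.

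(a) A point that selects a non-leaf node is uncovered in one of its at most $2^{d_t}$ children. A leaf has mass at most $1/n$. Each unit lies in at most $C\ell$ nodes, so $Q_t(W_i\ne0)\le\Lambda k/n$. By Chernoff's bound, this set contains at most $\Lambda k$ of the independent units. Now use $|W_i|\le1/k$.

(b) This follows from (S2), from $|\hat q_l|\le1$, and from the fact that truncation is 1-Lipschitz.

(c) Let $\zeta(v)$ be the largest side of a cube selected at $v$ by any group of period $t$. Put $\zeta(v)=1$ if some group selects no node. If $\zeta(v)$ exceeds the side at some level of the tree, then some group fails to cover $v$ at that level. Summing over groups and cubes gives $Q_t(\zeta>y)\le\Lambda k^2y^{-d_t}/n$ for all $y>0$. Integrating this bound,

$$
\int\zeta^sdQ_t\le\Lambda k^2n^{-\min(s/d_t,1)}\qquad\text{for each fixed }s>0. \tag{S4}
$$

By (S1), $|b_t|\le C\zeta^{\beta_t}$. Before truncation, the conditional mean of $\hat q_l$ is within $C\zeta^{\alpha_t}$ of $1-e_t$. It is also an average of terms equal to $0$ or to $1-e_t+O(\ell^{-\alpha_t})$, so its absolute value is at most $1-\eta/2$. By Hoeffding's inequality and $\sum_iW_i^2\le D/k$, truncation changes this mean by at most $Ce^{-ck}$.

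The $\hat q_l$ are conditionally independent, and $o_t=\sum_{j\ge1}(1-e_t)^j$. Therefore

$$
|a_t|\le\Lambda(\zeta^{\alpha_t}+e^{-ck})+C(1-\eta)^{\ell^2}\le\Lambda\zeta^{\alpha_t},
$$

where we used $\zeta\ge1/(2n)$. By (b), (S2) and the Efron–Stein inequality, both conditional variances are at most $\Lambda/k$. The two claims now follow from (S4). ∎

Define the regret of the selectors by

$$
\mathrm{Reg}_t=\sum_j\int|u_{tj}|\,1(S_{tj}\ne\operatorname{sign}u_{tj})\,dQ_t^0 ,
$$

where each integral is over the histories at which that kink is present.

**Lemma S4.** Take at most $n$ units independent of the training folds of $\hat R_t$. Let the weights $\omega_i$ be functions of the values of $(H_{t-1},I_{t-1})$ in this sample, with $|\omega_i|\le I_{t-1,i}$. Then

$$
\sum_i\omega_i(\hat R_t-R_t^\circ)(O_i)=\mathcal B+\mathcal E,
$$

where the two terms have the following properties.

(a) We have $|\mathcal B|\le\sum_i|\omega_i|\xi_i$, for variables $\xi_i\ge0$ that do not depend on $\omega$ and satisfy

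$$
E\sum_i\xi_i\le\Lambda n\sum_{s\ge t}\left\{k^2n^{-\min(\theta_s,1)}+\mathrm{Reg}_s\right\}.
$$

(b) We have $E\mathcal E^2\le\Lambda E\|\omega\|_2^2$. If $\|\omega\|_\infty\le C/n$, then $E\mathcal E^2\le\Lambda/(nk)$.

*Proof.* Define

$$
\begin{aligned}
\mathcal K_sf&=A_s(1+\gamma_s\hat o_s)f+\gamma_s(1-A_s-A_s\hat o_s)\mathcal S_sf,\\
F_s&=\gamma_sA_s(\hat o_s-o_s)(R^\circ_{s+1}-m_s)+\gamma_s(1-A_s-A_s\hat o_s)\hat b_s .
\end{aligned}
$$

Subtracting the two recursions gives

$$
\hat R_s-R_s^\circ=\mathcal K_s(\hat R_{s+1}-R^\circ_{s+1})+F_s+(1-A_s)\Delta_s .
$$

Start from $\omega^{(t)}=\omega$. For a unit $i$ already in use and a unit $j$ in the outcome fold of period $s$, set

$$
\omega_i^{(s+1)}=\omega_i^{(s)}\{A_s(1+\gamma_s\hat o_s)\}(O_i),\qquad
\omega_j^{(s+1)}=\sum_i\omega_i^{(s)}\{\gamma_s(1-A_s-A_s\hat o_s)\}(O_i)W_j(V_{si}).
$$

The sum in the lemma then equals $\sum_{s\ge t}\sum_i\omega_i^{(s)}\{F_s+(1-A_s)\Delta_s\}(O_i)$.

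The vector $\omega^{(s)}$ is supported on units with $I_{s-1}=1$. It depends only on earlier odds folds and on $(V_{s-1},A_1,\ldots,A_{s-1})$ for the units in use. In particular, it is independent of the training folds of period $s$. By (S2) and Lemma S3(a), the matrix that maps $\omega$ to $\omega^{(s)}$ has absolute row and column sums at most $\Lambda$, with overwhelming probability. Hence $\|\omega^{(s)}\|_p\le\Lambda\|\omega\|_p$ for $p=2,\infty$.

Let $f_s=\gamma_sa_sb_s+(1-A_s)\Delta_s$ and $\mathcal B=\sum_s\sum_i\omega_i^{(s)}f_s(O_i)$. Replacing the matrix entries and $f_s$ by their absolute values defines the $\xi_i$, and gives $\sum_i\xi_i\le\Lambda\sum_s\sum_iI_{s-1,i}|f_s(O_i)|$. Lemma S3(c) now proves (a).

The term $\mathcal E$ is the weighted sum of

$$
F_s-\gamma_sa_sb_s=(F_s-\gamma_s\hat a_s\hat b_s)+\gamma_s(\hat a_s-a_s)\hat b_s+\gamma_sa_s(\hat b_s-b_s).
$$

For the first part, condition on all odds folds, the outcome fold of period $s$, and $(V_s,A_1,\ldots,A_{s-1})$ for the units in use. The weights are then fixed. The values of this part at the weighted units are independent, centered, and bounded by $\Lambda(|\hat a_s|+|\hat b_s|)$.

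For the second part, condition on everything except the responses in the odds fold of period $s$. The weighted sum is centered. By the Efron–Stein and Cauchy–Schwarz inequalities, (S2) and Lemma S3(a,b), its variance is at most

$$
\Lambda\sum_j\Big\{\sum_i|\omega_i^{(s)}\hat b_s(V_{si})W_j(V_{si})|\Big\}^2\le\Lambda\sum_i\{\omega_i^{(s)}\hat b_s(V_{si})\}^2 .
$$

The third part is handled in the same way with the outcome fold, using $a_s^2\le E(\hat a_s^2\mid\text{design})$. Altogether,

$$
E\mathcal E^2\le\Lambda\sum_sE\sum_i(\omega_i^{(s)})^2(\hat a_s^2+\hat b_s^2)(V_{si}).
$$

Lemma S3(b) gives the first bound in (b), and Lemma S3(c) gives the second. ∎

### S2.4. Proof of Theorem 3

We first bound the regrets. Fix a period $t$ with a kink, condition on the later selectors, and drop the index $t$ from $\delta$ and $\kappa$. Summing the second bound of Lemma S2 over dyadic ranges of $K$ gives $\int_{\mathsf C}(1+K)^{-1}dQ_t\le\Lambda/n$ for every cube. There are at most $\Lambda n\delta^{2+\kappa}$ cubes. Thus, with overwhelming probability,

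$$
\int\frac{dQ_t}{1+K}\le\Lambda\delta^{2+\kappa},\qquad \max_i\int|\omega_i(h)|dQ_t(h)\le\frac\Lambda n. \tag{S5}
$$

Apply Lemma S4 to $\hat R_{t+1}$ with the weights $\omega(h)$. Where $K(h)\ge1$, (S1) gives

$$
|\tilde m_t-m_t|\le C\delta+|\mathcal N|+|\mathcal B|,\qquad \mathcal N=\sum_i\omega_i(h)(R^\circ_{t+1}-m_t)(O_i)+\mathcal E .
$$

Since $\|\omega(h)\|_2^2\le D/K(h)$, we have $E\mathcal N(h)^2\le\Lambda E[\{1+K(h)\}^{-1}]$.

A wrong sign implies $|u_{tj}|\le|\tilde m_t-m_t|$. Considering which of the three error terms is largest,

$$
|u_{tj}|1(S_{tj}\ne\operatorname{sign}u_{tj})\le|u_{tj}|1(|u_{tj}|\le C\delta)+C\mathcal N^2/\delta+3|\mathcal B|+C1(K=0).
$$

Integrate with respect to $Q_t^0$, and use the margin condition, (S5) and Lemma S4(a):

$$
E\,\mathrm{Reg}_t\le\Lambda\delta^{1+\kappa}+\Lambda\sum_{s>t}\left\{k^2n^{-\min(\theta_s,1)}+E\,\mathrm{Reg}_s\right\}.
$$

Because $\delta^{1+\kappa}\le n^{-\rho_t}$ and $r\le1$, backward induction yields $E\,\mathrm{Reg}_t\le\Lambda k^2n^{-r}$ for every $t$.

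Let $\mathbb P_N$ denote the average over the evaluation fold. Lemma S4 with equal weights gives

$$
E|\mathbb P_N(\hat R_1-R_1^\circ)|\le\Lambda k^2n^{-r}+\Lambda(nk)^{-1/2}. \tag{S6}
$$

Choose $C_0$ so that the last term is $o(n^{-1/2})$. Given the selectors, $R_1^\circ$ is bounded and has mean $\psi$. This proves (b).

For (a), every period with a kink has $\kappa_t>0$. Comparing the recursions for $R^\circ$ and $R^*$, and using $o_t\le(1-e_t)/\eta$, we obtain for every $y>0$

$$
E(R_1^\circ-R_1^*)^2\le C\sum_{t,j}E\,Q_t^0(S_{tj}\ne\operatorname{sign}u_{tj})\le C\sum_t\left(y^{\kappa_t}+E\,\mathrm{Reg}_t/y\right).
$$

The sums run over the periods with a kink. Hence the left side tends to zero uniformly. The difference $R_1^\circ-R_1^*$ is conditionally centered, so $E|\mathbb P_N(R_1^\circ-R_1^*)|=o(n^{-1/2})$. Combining this with (S6) and averaging over the rotations proves the expansion.

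Finally, (S6) also holds for every choice of weights $\pm1/N$. Averaging over the signs and applying Khintchine's inequality gives $E[\{\mathbb P_N(\hat R_1-R_1^\circ)^2\}^{1/2}]\to0$. The sample variance is therefore consistent. ∎

### S2.5. Proof of Theorem 4

We compare two mixtures of laws. Related moment matching arguments for irregular designs appear in Zeng et al. (2024) and Aronow and Lopatto (2026). Here a perturbation in period $t$ must also leave all earlier regressions smooth. We achieve this with blocks whose composition is fixed and whose arrangement is random.

We work with a Poisson process whose intensity has total mass at least $2n$, and we let $P$ be the normalized intensity. With overwhelming probability the process supplies $n$ independent draws from $P$. Suppose that two mixtures have total variation distance $o(1)$, and that their values of $\psi$ lie, with probability tending to one, in two sets at distance $s_n$. The usual reduction to testing then gives $\mathcal R_n\ge cs_n$. In this subsection, put $L=10\ell$.

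**Lemma S5.** Let independent Poisson counts have means $x_j(1+z_j)$, with $x_j>0$ fixed. Suppose that two priors for $z$ have the same mixed moments of degree less than $L$, and that $\sum_jx_jz_j^2\le L/8$ under both. Then the two mixtures are within $Cn^{-5}$ in total variation.

*Proof.* Relative to the law at $z=0$, the likelihood ratios at $z$ and $z'$ have inner product $\exp(\sum_jx_jz_jz_j')$. Expand the exponential. In the squared $L_2$ distance between the mixtures, the terms of degree less than $L$ cancel. The remaining terms sum to at most $4\sum_{p\ge L}(L/8)^p/p!\le C(\mathrm e/8)^L\le Cn^{-10}$. ∎

**Lemma S6.** Let $v(x)=1+L^2(1-\cos x)$, and let $F$ be $1/v$ or $-\sqrt v$. The Fourier coefficients of $F$ satisfy $F_j>0$ for $j\ge1$, and $F_j\ge c/L$ for $1\le j\le5L$.

*Proof.* For $y\ge0$, put $B=\{(1+y)(1+y+2L^2)\}^{1/2}$. The $j$th coefficient of $1/(v+y)$ is $B^{-1}\{L^2/(1+y+L^2+B)\}^{j}$. It is positive, and it is at least $c/L$ when $y\le1$ and $j\le5L$. Take $y=0$ for $1/v$. For $-\sqrt v$, use

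$$
\sqrt v=\pi^{-1}\int_0^\infty\{1-y/(v+y)\}y^{-1/2}dy . \qquad ∎
$$

**Rotating blocks.** Let $J$ be uniform on $\{1,\ldots,L\}$, and set

$$
v_i=v\{x_0+2\pi(i+J)/L\}\in[1,3L^2]\qquad(i=1,\ldots,L).
$$

The two hypotheses are $x_0=0$ and $x_0=\pi/L$. A polynomial of degree less than $L$ in $(v_1,\ldots,v_L)$ is a trigonometric polynomial of degree less than $L$ in $x_0+2\pi J/L$. Its mean is therefore the same under both hypotheses.

The multiset $\{v_i\}$ does not depend on $J$, and $\sum_iv_i=L(1+L^2)$ under both hypotheses. By Lemma S6, each of $\sum_i1/v_i$ and $\sum_i\sqrt{v_i}$ differs between the hypotheses by

$$
4L\sum_{j\ge1,\ j\text{ odd}}F_{jL}\ge c. \tag{S7}
$$

**Embedding in period $t$.** Write $d=d_t$ and $d'=d_{t-1}$, with $d_0=0$, and drop the other indices $t$. Let $A_s=1$ for $s\ne t$, so the margin conditions of those periods hold trivially. Let $Y\in\{y_-,y_+\}$, with $Y=y_-$ when $A_t=0$. If $t<T$, let one coordinate of $X_{t+1}$ be $1(Y=y_+)$, and set all other later coordinates to zero. Then $m_s$ is affine for $s>t$.

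For an integer $G$, let $H_{t-1}$ take $G^{d'}$ grid values, which we call rows. In each row place $G^{d-d'}$ independent blocks of $2L$ support points. We can arrange that all these points have last coordinate at most $1/3$ and mutual distance at least $c/(GL)$. Disjoint smooth bumps extend any perturbations of size $c(GL)^{-s}$ at these points to a function of bounded $s$-Hölder norm.

In both constructions below, all rows carry the same multiset of values of (mass, $e$, $m$). Hence $m_s\equiv\psi$ for every $s<t$, and these regressions are smooth.

**The exponent $\theta_t$.** Since $g$ is nondecreasing and has a kink, there is $\bar m\in(y_-,y_+)$ near which $g$ is affine with slope $\gamma>0$. Let $a=c(GL)^{-\alpha}$, $b=c(GL)^{-\beta}$ and $\lambda=c/L^4$. Label the points of a block by $(i,\sigma)$, with $\sigma=\pm1$. At this point, give $A_t=1$ the intensity $\lambda v_i$, give $A_t=0$ the intensity $\lambda(v_i+\sigma a)$, and set

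$$
m=\bar m+\sigma b/v_i .
$$

Then $|e-1/2|\le a$ and $|m-\bar m|\le b$, so the law lies in $\mathcal P$ for large $M$. A block has total intensity $4\lambda L(1+L^2)\asymp1/L$, so we take $G^d\asymp nL$.

The intensity of each value of $(H_t,A_t,Y)$ in a block is affine in one $v_i$ and at most $C\lambda L^2$. Lemma S5 applies with $x_j=\lambda$. The total variation distance over all blocks is thus at most $CG^dn^{-5}=o(1)$.

Integrated against the intensity of a block, $em+(1-e)g(m)$ equals

$$
2\lambda\{\bar m+g(\bar m)\}\sum_iv_i+2\lambda\gamma ab\sum_i1/v_i .
$$

By (S7), the two values of $\psi$ differ by at least $cab/L^3\ge c\ell^{-C}n^{-\theta_t}$.

**The exponent $\rho_t$.** Let $\chi\in(y_-,y_+)$ be a kink. Near $\chi$, the map $g$ is an affine function plus $c_\chi|m-\chi|$, with $c_\chi\ne0$. Set $e\equiv1/2$ and $\delta=\delta_t$. Give each point of a block the intensity $2\lambda$. With independent uniform signs $\sigma_i$, assign to the two points with index $i$ the values

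$$
m=\chi\pm\sigma_i\delta\sqrt{v_i}. \tag{S8}
$$

Take $\lambda=c/(\delta L)^2$ and $G=\lfloor cL^{-1}(\delta L)^{-1/\beta}\rfloor$. The perturbations then respect the Hölder condition. The blocks have total intensity of order $n\delta^\kappa L^{-d}$, which is at most $n\delta^\kappa$.

Add to each row one point with last coordinate $1$ and $m=\bar m$. Give these points equal intensities that sum to $2n$. A fixed smooth function of the last coordinate joins $\chi$ to $\bar m$. The margin condition holds for large $M$, for three reasons: no support point is closer than $\delta$ to a kink, the blocks have probability at most $\delta^\kappa$, and the added points are at a fixed distance from the kinks.

Apply Lemma S5 with the baseline $m=\chi$. After averaging over the signs, each mixed moment of degree less than $L$ is the mean of a polynomial of degree less than $L$ in the $v_i$. Also $\sum_jx_jz_j^2\le C\lambda\delta^2L^3\le L/8$. The total variation distance is therefore $o(1)$.

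The linear terms cancel within each pair. By (S7), the two values of $\psi$ differ by at least $cG^d\lambda\delta/n\ge c\ell^{-C}n^{-\rho_t}$.

Finally, two constant regressions near $\bar m$ that differ by $cn^{-1/2}$ give the lower bound $cn^{-1/2}$. ∎

### S2.6. Proof of Theorem 5

Let $\delta=\delta_1$, so that the claimed rate is $\delta^{1+\kappa}$. We use the Jackson kernel $J_{p,L}$, the probability density on $[-\pi,\pi]$ proportional to $\{\sin(Lx/2)/\sin(x/2)\}^{2p}$. It has degree $p(L-1)$ and non-negative Fourier coefficients. It satisfies $J_{p,L}(0)\asymp L$, and its mass outside $[-x,x]$ is at most $C(1+Lx)^{1-2p}$.

#### S2.6.1. The lower bound

Use the last construction of Section S2.5, but let each block be a single pair (S8). For each pair take $v=v(x)$, where $x$ is drawn independently from the density

$$
J_{2,L}(x)\{1\pm\cos(3Lx)\},\qquad L=10\ell .
$$

The two priors give $v$ the same moments up to degree $L$. Let $F=-\sqrt v$, and let $\hat J_j=\int J_{2,L}(x)\cos(jx)dx\ge0$. By Lemma S6, the two means of $\sqrt v$ differ by

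$$
2\sum_{|j|\le2L-2}\hat J_jF_{3L+j}\ge cL^{-1}\sum_j\hat J_j=2\pi cL^{-1}J_{2,L}(0)\ge c' .
$$

The $G^d$ pairs can be placed with all points at mutual distance at least $c/G$. Take $G=\lfloor c(\delta L)^{-1/\beta}\rfloor$ and $\lambda=c/(\delta^2L)$. The Hölder condition holds, and $\sum_jx_jz_j^2\le C\lambda\delta^2L^2\le L/8$ for each pair. Lemma S5 again gives total variation distance $o(1)$.

The pairs have total intensity

$$
4\lambda G^d\asymp\delta^{-2-d/\beta}L^{-1-d/\beta}\asymp n\delta^\kappa .
$$

With small constants this is at most $n\delta^\kappa$, so the margin condition holds as before. The prior means of $\psi$ differ by at least $cG^d\lambda\delta/n\ge c'\delta^{1+\kappa}$. Its prior standard deviation is at most $CLG^{-d/2}\delta^{1+\kappa}=o(\delta^{1+\kappa})$. This proves the lower bound. All these laws share one covariate distribution and have $e\equiv1/2$.

#### S2.6.2. The upper bound

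We keep the estimator of Section S1 and change only the selectors. The new selectors may be large, but their expectations track the true signs closely.

**Step 1: reduction.** Let $\iota>0$ be a sufficiently small constant, and suppose $|S_j|\le n^\iota$. When $T=1$, we have $\hat R_1=R_1^\circ+(1-A_1)\Delta_1+F_1$, and $F_1$ is linear in $\gamma_1$. Applying the bounds on $F_1$ in the proof of Lemma S4 to the slope $n^{-\iota}\gamma_1$ gives

$$
E|\hat\psi-\psi|\le E\left|\int\Delta_1\,dQ^0\right|+\Lambda k^2n^{\iota-\min(\theta,1/2)}.
$$

The last term is $o(\delta^{1+\kappa})$ for small $\iota$. Fix one kink $\chi$ with coefficient $c_\chi$, and put $u=m-\chi$. It remains to construct $S$, with $|S|\le n^\iota$, such that

$$
E\left|\int c_\chi(S-\operatorname{sign}u)u\,dQ^0\right|\le C\delta^{1+\kappa}. \tag{S9}
$$

**Step 2: choice of a local scale.** Put $w_j=2^{-j\beta}$. Choose integers $j_*$ and $i_*$ with $w_{j_*}\asymp\ell\delta$ and $2^{i_*\beta}\asymp\ell$. Then $2^{j_*(d+\beta)}/n\asymp\delta^{1+\kappa}$. Let

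$$
j_1=\lfloor j_*/3\rfloor,\qquad j_2=j_*+\lfloor j_*d/(24d+12\beta)\rfloor .
$$

For each $j_1\le j\le j_2$ and $0\le i\le i_*$, take $C_1\ell$ subsamples from the selector fold, where $C_1$ is a large integer. All subsamples are disjoint, and their sizes are independent Poisson variables with means

$$
N_{ji}=cn\,2^{-i-|j-j_*|d}/\ell .
$$

Each $N_{ji}$ exceeds a positive power of $n$. For small $c$, with overwhelming probability the subsamples fit in the fold and each size is at least $N_{ji}/2$. We set $S=0$ if they do not fit, and we may analyze untruncated Poisson sampling.

In a subsample of type $(j,i)$, compute $K(h)$ and $\tilde m(h)$ as in (S3), with dyadic cubes of side $2^{-j-i}$. The subsample *succeeds* at $h$ if

$$
K(h)\ge w_j^{-2}2^{-(d+2)i}.
$$

This threshold exceeds one. Level $j$ is *available* at $h$ if, for every $i$, at least half of the subsamples of type $(j,i)$ succeed. Let $j(h)$ be the largest available level, and set $S(h)=0$ if there is none.

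Let $\mathsf C$ be a dyadic cube of side $2^{-j_1}$. Lemma S2 and Markov's inequality give

$$
E\,Q\{h\in\mathsf C:j\text{ is unavailable}\}\le C\sum_i\frac{2^{(j+i-j_1)d}\,w_j^{-2}2^{-(d+2)i}}{N_{ji}}\le C2^{-j_1d}\mu_j, \tag{S10}
$$

where $\mu_j=\ell n^{-1}2^{j(d+2\beta)+|j-j_*|d}$. With overwhelming probability the mass itself is at most $\Lambda2^{-j_1d}\mu_j$. Direct calculation gives

$$
\mu_{j_1}=o(\delta^{1+\kappa}),\qquad
w_j\mu_{j+1}\le C\ell\delta^{1+\kappa}\times
\begin{cases}2^{-(j_*-j)\beta},&j<j_*,\\ 2^{j_*d/12},&j_*\le j<j_2.\end{cases} \tag{S11}
$$

**Step 3: the selector.** Fix $h$, and condition on all success indicators at $h$. Write $j=j(h)$ and $w=w_j$. The successful subsamples of type $(j,i)$ give independent and identically distributed copies $\hat u_i$ of $\tilde m(h)-\chi(h)$. These are also independent across $i$. Success does not depend on the outcomes, so (S1) gives

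$$
|u_i-u|\le Cw2^{-i\beta},\qquad E(\hat u_i-u)^2\le Cw^22^{(d+2)i}, \tag{S12}
$$

where $u_i=E\hat u_i$. Each copy is used at most once below.

Take the median of $25\ell$ copies of $\hat u_0$. By the Chebyshev and Hoeffding inequalities, it lies within $C_2w$ of $u$ with probability at least $1-n^{-3}$, for a constant $C_2$. If its absolute value exceeds $2C_2w$, let $S(h)$ be its sign. Otherwise let $S(h)$ be the statistic $\hat f$ defined next, truncated to $[-n^\iota,n^\iota]$.

Fix an integer $p\ge2+\kappa$. From now on let $L=\lceil c_\iota\ell\rceil$, with $c_\iota>0$ small. Let $f$ be the periodic convolution of $\operatorname{sign}(\sin x)$ with $J_{p,L}$. It has degree at most $pL$, its Fourier coefficients satisfy $|f_\nu|\le1$, and

$$
|f|\le1,\qquad |f(x)-\operatorname{sign}x|\le C(1+L|x|)^{-p}\quad(|x|\le1). \tag{S13}
$$

For a large constant $C_3$, define the increments

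$$
x_0=\frac{u_0}{C_3w},\qquad x_i=\frac{u_i-u_{i-1}}{C_3w}\quad(1\le i\le i_*).
$$

Unused copies give mutually independent unbiased estimators $\hat x_{i1},\hat x_{i2},\ldots$ of each $x_i$. With degrees $L_i=\lceil6pL2^{-i\beta/2}\rceil$, set

$$
\hat f=\operatorname{Re}\sum_{|\nu|\le pL}f_\nu\prod_{i=0}^{i_*}\left\{\sum_{q=0}^{L_i}\frac{(\nu\sqrt{-1})^q}{q!}\hat x_{i1}\cdots\hat x_{iq}\right\}.
$$

There are enough copies if $C_1$ is large.

Suppose $|u|\le3C_2w$. By (S12), we can choose $C_3$ so that

$$
|x_i|\le2^{-i\beta},\qquad \Big|\sum_ix_i\Big|\le1,\qquad E\hat x_{i1}^2\le2^{(d+2)i}.
$$

The mean of the $i$th factor in $\hat f$ is the Taylor polynomial of degree $L_i$ of $\exp(\nu x_i\sqrt{-1})$. Since $|\nu x_i|\le L_i/6$, its error is at most $2^{-L_i}$. Also $L_i\ge c\sqrt\ell$. By independence,

$$
E\hat f=f\{u_{i_*}/(C_3w)\}+O(\ell^22^{-c\sqrt\ell}). \tag{S14}
$$

Put $B_i=2^{(d+2+\beta)i/2}\ge1$. The $L_2$ norm of the $i$th factor is at most

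$$
\sum_{q\le L_i}\frac{\{pL2^{(d+2)i/2}\}^q}{q!}\le B_i^{L_i}\exp(pL2^{-i\beta/2})\le\exp\{C(1+i)L_i\}.
$$

The degrees decay geometrically, so $\sum_i(1+i)L_i\le CL+Ci_*^2\le C'L$. Hence $E\hat f^2\le\exp(CL)\le n^{\iota/2}$ for small $c_\iota$. Truncation at $n^\iota$ therefore changes the mean by at most $n^{-\iota/2}$.

Now $|u_{i_*}-u|\le Cw/\ell$, and the median returns a wrong sign with probability at most $n^{-3}$. Together with (S13) and (S14), this gives

$$
|E\,S(h)-\operatorname{sign}u|\le C(1+\ell|u|/w)^{-p}\qquad(|u|\le3C_2w). \tag{S15}
$$

The additive errors are absorbed because the right side is at least $c\ell^{-p}$. If $|u|>3C_2w$, then $S(h)=\operatorname{sign}u$ with probability at least $1-n^{-3}$.

**Step 4: integration.** The points with $|u|>3C_2w_{j(h)}$ contribute at most $Cn^{\iota-3}$ to (S9). By the margin condition, the remaining points with $j(h)=j_2$ contribute at most $Cn^\iota w_{j_2}^{1+\kappa}$. This is $o(\delta^{1+\kappa})$ for small $\iota$, because $w_{j_2}/\delta$ decays polynomially in $n$.

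Let $X_{\mathsf C}$ be the integral in (S9) over all other points of a cube $\mathsf C$ of side $2^{-j_1}$. Whether $h$ is such a point depends only on its success indicators, so (S15) applies whenever $j(h)$ exists. If $j(h)=j<j_2$, then level $j+1$ is unavailable. Also $|u|(1+\ell|u|/w_j)^{-p}\le w_j/\ell$. By (S10),

$$
\Big|E\sum_{\mathsf C}X_{\mathsf C}\Big|\le C\int|u|(1+|u|/\delta)^{-p}dQ^0+C\sum_{j_1\le j<j_*}\frac{w_j}{\ell}\mu_{j+1}+C\mu_{j_1}.
$$

The three terms account for $j(h)\ge j_*$, for $j(h)<j_*$, and for points with no available level. The first is at most $C\delta^{1+\kappa}$, by the margin condition on dyadic shells and $p>1+\kappa$. The other two are at most $C\delta^{1+\kappa}$ by (S11).

Each $X_{\mathsf C}$ depends only on the observations in $\mathsf C$, so these variables are independent under Poisson sampling. By the overwhelming version of (S10), and by (S11),

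$$
|X_{\mathsf C}|\le\Lambda n^\iota2^{-j_1d}\Big(\mu_{j_1}+\sum_{j_1\le j<j_2}w_j\mu_{j+1}\Big)\le\Lambda n^\iota2^{-j_1d+j_*d/12}\delta^{1+\kappa}
$$

with overwhelming probability. There are $2^{j_1d}$ cubes. The standard deviation of $\sum_{\mathsf C}X_{\mathsf C}$ is therefore at most $\Lambda n^\iota2^{-j_*d/12}\delta^{1+\kappa}$, which is $o(\delta^{1+\kappa})$ for small $\iota$. This proves (S9) and the theorem. ∎
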